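\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{Seeded Matching of Sparse Graphs Below Otter's Threshold: An Efficient Algorithm and a Low-Degree Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the number of seeds needed to match two correlated Erd\H{o}s-R\'enyi graphs efficiently is studied. The graphs have $n$ vertices and average degree $n^{o(1)}$, and their edge correlation $\rho$ is a positive constant with $\rho^2$ below Otter's constant $\alpha\approx 0.338$. Let $\lambda$ be the average degree of the intersection graph, and let $T$ be the generating function of unlabeled rooted trees. A new algorithm with complexity $n^{2+o(1)}$ is shown to recover every label from $(\log n)^2\,T(\rho^2)^{-(1+\epsilon)\log n/\log\lambda}$ seeds, provided that $\lambda-\log n\to\infty$. The best earlier polynomial-time guarantee in this regime requires a positive power of $n$. Furthermore, under a mild condition which holds for graphs of equal density, polynomials of degree $T(\rho^2)^{-(1-\epsilon)\log n/\log\lambda}$ are shown to fail at detecting the correlation without seeds. If the low-degree heuristic is valid for this detection problem and $\lambda=n^{o(1/\log\log n)}$, it follows that the logarithm of the seed size is optimal, including its leading constant.
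\end{abstract}

\section{Introduction}
The same population is often recorded in several networks, such as the friendship graphs of two online services. Aligning these records is useful in data integration and biology, and the possibility of doing so is a threat to the privacy of anonymized users. Usually a few correspondences, called seeds, are known in advance. The number of seeds which an efficient attacker needs is then a natural measure of how well the network is protected.

We consider two problems for a pair of graphs $(g^1,g^2)$. \textbf{i) Correlation Detection:} An agent who has no seeds must decide whether the graphs are independent or are correlated through a hidden labeling. \textbf{ii) Seeded Graph Matching:} The graphs are correlated, and the agent is told the labels of $\Lambda$ vertices. The agent must find all other labels in polynomial time. The second problem is our main subject, and the first provides its converse.

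Seeded matching was analyzed in \cite{YG,LFP}, among others. The main theorem of Shirani, Garg and Erkip \cite{SGE} gives the sufficient condition $\Lambda\ge 2\log n/I(X_1;X_2)$, where $X_1,X_2$ are the indicators of corresponding edges. For graphs of equal density and constant edge correlation $\rho$, seeds have since been shown to be unnecessary in two regimes. Ding and Li \cite{DL} match in polynomial time when the average degree is a positive power of $n$. Mao, Wu, Xu and Yu \cite{MWXY} do so down to logarithmic degree when $\rho^2$ exceeds Otter's constant $\alpha$; see also \cite{GMS,CWY}. In the remaining regime, where the degree is $n^{o(1)}$ and $\rho^2<\alpha$, there is evidence that seeds are needed. Writing $\lambda$ for the average degree of the intersection graph, Ding, Du and Li \cite{DDL} showed that polynomials of degree $d$ fail at detection when
\[
\log d=o\Big(\min\Big\{\frac{\log n}{\log\lambda},\sqrt{\log n}\Big\}\Big).
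\]
In this regime $I(X_1;X_2)=(1+o(1))\lambda\log n/n$, so the condition of \cite{SGE} asks for $(2+o(1))n/\lambda$ seeds. Mossel and Xu \cite{MX} reduced this to $n^{3c}$ seeds, in time $O(n^{5+2c})$, for any fixed $c\in(0,1/6)$, and asked for the minimum number of seeds which allows polynomial-time recovery. Other extensions treat vertex attributes \cite{WWW} and the case where almost all vertices are seeds \cite{FN}.

Our contributions concern this remaining regime. Let $T(x)=x+x^2+2x^3+4x^4+\cdots$ count unlabeled rooted trees by their number of vertices. In seeded matching, we show that if $\lambda-\log n\to\infty$, then all labels are recovered with $n^{2+o(1)}$ operations as soon as
\[
\Lambda\ \ge\ (\log n)^2\exp\Big((1+\epsilon)\,\log\frac{1}{T(\rho^2)}\cdot\frac{\log n}{\log\lambda}\Big).
\]
The right side is $n^{o(1)}$. The condition on $\lambda$ is the information theoretic limit identified in \cite{MX}. The coefficient $\log(1/T(\rho^2))$ decreases to zero exactly as $\rho^2$ increases to $\alpha$. In detection, for graphs of equal density and somewhat more generally, we extend the range of \cite{DDL} to $\log d\le(1-\epsilon)\log(1/T(\rho^2))\log n/\log\lambda$. Both results are unconditional. Since seeds can be guessed, the second implies that the coefficient in the first is optimal when $\lambda=n^{o(1/\log\log n)}$, provided that the unproved low-degree heuristic holds for this detection problem. For example, take equal densities, $\rho=1/2$ and $\lambda=(\log n)^2$. Then $T(\rho^2)\approx0.3808$, so $n^{0.49/\log\log n}$ seeds suffice, and under the heuristic $n^{0.48/\log\log n}$ seeds do not.

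The algorithm gives each vertex a signature which counts long paths to the seeds, with a small tree attached at every inner vertex of the path. A bare path keeps a fraction $\rho^2$ of the signal-to-noise ratio at each step, and the trees raise this fraction to $T(\rho^2)$. Several tools come from earlier work. Signed tree counts are from \cite{MWXYtest,MWXY}, trees ending at known vertices are used in \cite{WWW}, and trees are combined with long paths for block models in \cite{CDGL}. Such counts are evaluated by color coding \cite{AYZ}, as in \cite{HS,MWXY}. Testing a pair through its neighbors after deleting vertices follows \cite{MX}, and the last step is a form of percolation matching \cite{YG,MX,MWXY}. In the converse, the idea of discarding dense subgraphs is from \cite{DDL}. We implement it by an exact signed reweighting in place of conditioning.

Section II sets up the model. Section III treats correlation detection, Section IV treats seeded graph matching, and Section V concludes.

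\section{Problem Formulation}
In this section, we define the model and the two problems. Logarithms are natural.

\begin{Definition}
Let $(p_{ab})_{a,b\in\{0,1\}}$ be the distribution of a binary pair $(X_1,X_2)$, and let $p_i=P(X_i=1)$. A correlated pair of Erd\H{o}s-R\'enyi graphs (CER) consists of graphs $g^1,g^2$ on $[n]$ with adjacency matrices $A,B$, and a uniformly random permutation $\pi$. Given $\pi$, the pairs $(A_{xy},B_{\pi(x)\pi(y)})$, $x<y$, are independent copies of $(X_1,X_2)$.
\end{Definition}

The distribution depends on $n$ and is known to the agent. We write
\[
\rho=\frac{p_{11}-p_1p_2}{\sqrt{p_1(1-p_1)p_2(1-p_2)}},\qquad \lambda=np_{11},\qquad D=\frac{\log n}{\log\lambda},\qquad \theta=T(\rho^2).
\]
Here $T(x)=\sum_t x^{|t|}$, the sum is over unlabeled rooted trees, and $|t|$ is the number of vertices. By Otter's theorem \cite{Otter}, $T$ has radius of convergence $\alpha\approx0.338$, and $T(\alpha)=1$.

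\begin{Definition}
A family of CERs is sub-Otter if i) $\max(p_1,p_2)=n^{-1+o(1)}$, ii) $\lambda-\log n\to\infty$, and iii) $\rho$ stays in a compact subset of $(0,\sqrt\alpha)$.
\end{Definition}

We use $C$ for constants which may change from line to line. They depend only on the family and on the fixed accuracy parameter $\epsilon$, and $n$ is taken sufficiently large. In a sub-Otter family, $\theta$ is bounded away from $0$ and $1$. Also $\sqrt{p_1p_2}/C\le p_{11}\le\min(p_1,p_2)$, so $p_1,p_2=\Theta(\lambda/n)$. Finally,
\[
D\to\infty,\qquad C^D=n^{o(1)},\qquad \lambda^D=n.
\]

\begin{Definition}
A seeded matching algorithm receives $g^1$, $g^2$ and the restriction of $\pi$ to a fixed set $\mathcal S$ of $\Lambda$ vertices, and outputs $\hat\pi$. It may be randomized. It is successful if $P(\hat\pi=\pi)\to1$. Its complexity is the number of arithmetic operations it performs.
\end{Definition}

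\begin{Definition}
Let $\PP$ be the law of a CER, and let $\QQ$ be the law of two independent Erd\H{o}s-R\'enyi graphs with densities $p_1,p_2$. A sequence of polynomials $f(A,B)$ strongly separates $\PP$ and $\QQ$ \cite{FP} if $\E_\PP f\ne\E_\QQ f$ and
\[
\sqrt{\Var_\PP f}+\sqrt{\Var_\QQ f}=o\big(|\E_\PP f-\E_\QQ f|\big).
\]
\end{Definition}

For a vertex pair $e$, let $\bar A_e=(A_e-p_1)/\sqrt{p_1(1-p_1)}$. For a set $S$ of pairs, let $\bar A_S=\prod_{e\in S}\bar A_e$. Define $\bar B$ in the same way with $p_2$. The products $\bar A_S\bar B_{S'}$ are orthonormal under $\QQ$. We will also use the fact that there are at most $4^k$ ordered rooted forests on $k$ vertices.

\section{Correlation Detection}
In this section, we bound the degree needed to separate $\PP$ from $\QQ$. The bound is used at the end of Section IV.

\begin{Theorem}\label{th:det}
Consider a sub-Otter family with $\min(p_{10},p_{01})=\Omega(p_{11})$. Fix $\epsilon\in(0,1)$ and let $d\le\theta^{-(1-\epsilon)D}$. Then, uniformly over polynomials $f$ of degree at most $d$,
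\[
|\E_\PP f-\E_\QQ f|\le C\sqrt{\Var_\QQ f}+o(1)\sqrt{\Var_\PP f}.
\]
In particular, no such polynomials strongly separate $\PP$ and $\QQ$.
\end{Theorem}

The extra condition holds when $p_1=p_2$, since then $p_{10}=p_{01}=(1-\rho)p_1(1-p_1)$.

In this section, a graph $H$ is identified with its edge set and has no isolated vertices. It has $e(H)$ edges, $v(H)$ vertices and \emph{excess} $r(H)=e(H)-v(H)$. A \emph{core} is a connected graph with minimum degree at least two. The proof of Theorem \ref{th:det} relies on the following count.

\begin{Lemma}\label{lem:core}
For $z\in(0,1)$ there is $C_z$, bounded on compact subsets of $(0,1)$, such that for all $r\ge1$,
\[
\sum_{H}z^{e(H)}\le (C_z r)^r,
\]
where the sum is over unlabeled cores of excess $r$.
\end{Lemma}
\begin{proof}
Choose a spanning tree of $H$. Replace each of the $r+1$ other edges by two pendant edges, one at each of its ends. The result is a tree with $e(H)+r+1$ edges whose leaves are exactly the $2r+2$ new vertices. The core is determined by this tree and a pairing of its leaves. There are $(2r+1)!!\le(3r)^r$ pairings. The tree is a subdivision of a tree with at most $4r+1$ edges, and there are at most $4^{4r+3}$ of these. Summing over the lengths of the subdivided edges bounds the total by $(3r)^r4^{4r+3}(1-z)^{-(4r+1)}z^{-(r+1)}$.
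\end{proof}

We now prove Theorem \ref{th:det}.
\begin{proof}
Let $D'=(1-\epsilon/3)D$ and $\sigma(H)=D'r(H)-e(H)$. Call $H$ \emph{dense} if $\sigma(H)>0$, and \emph{admissible} if it has no dense subgraph. We construct a weight $w$, close to $1$ in mean square, which cancels the moments of all inadmissible graphs with at most $d$ edges.

A minimal dense graph is a core, because $\sigma$ is additive over components and increases when a pendant edge is removed. Counting vertices and edges gives
\[
\sigma(H\cup H')\ge\sigma(H)+\sigma(H')-\sigma(H\cap H').
\]
If $H'$ is minimal dense, then $\sigma(H\cap H')\le\sigma(H')$, so $\sigma(H\cup H')\ge\sigma(H)$. It follows that every component of a union of minimal dense graphs is a dense core. For $H\subseteq K_n$, define
\[
c_H=\sum_{S\subseteq H}(-1)^{e(H)-e(S)}\mathbf 1(S\text{ is admissible}).
\]
Then $c_\emptyset=1$, $|c_H|\le2^{e(H)}$, and by M\"obius inversion
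\begin{equation}\label{eq:mob}
\sum_{H\subseteq S}c_H=\mathbf 1(S\text{ is admissible}).
\end{equation}
Suppose that some edge of $H$ lies in no minimal dense subgraph of $H$. Adding or removing that edge does not change the admissibility of any $S\subseteq H$, so $c_H=0$. Hence $c_H\ne0$ only if all components of $H$ are dense cores.

Let $\psi(a,b)=1-P(X_1=a)P(X_2=b)/p_{ab}$ and $\psi_e=\psi(A_e,B_{\pi(e)})$. For any function $h$, the value $\E[\psi(X_1,X_2)h(X_1,X_2)]$ is the mean of $h$ under the joint law minus its mean under the product law. So, given $\pi$,
\begin{equation}\label{eq:psi}
\E\psi_e=\E[\psi_e\bar A_e]=\E[\psi_e\bar B_{\pi(e)}]=0,\qquad \E[\psi_e\bar A_e\bar B_{\pi(e)}]=\rho.
\end{equation}
By the assumption on $p_{10}$ and $p_{01}$, we also have $\E\psi_e^2=(p_{11}-p_1p_2)^2\sum_{a,b}p_{ab}^{-1}\le C\lambda/n$. Set
\[
w=\sum_{H\subseteq K_n:\ e(H)\le d}c_H\prod_{e\in H}\psi_e .
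\]

First, we bound the variance of $w$. Given $\pi$, the products are orthogonal. Hence $\E_\PP w=1$ and
\[
\E_\PP w^2\le\sum_{H:\ c_H\neq0,\ e(H)\le d}(C\lambda/n)^{e(H)}\le\exp\Big(\sum_{H}(C\lambda/n)^{e(H)}\Big),
\]
where the last sum is over dense cores in $K_n$ with at most $d$ edges. An unlabeled dense core of excess $r$ has $r\geq 1$, $e(H)<D'r$, and at most $n^{e(H)-r}$ copies in $K_n$. By Lemma \ref{lem:core} with $z=1/2$, the last sum is at most
\[
\sum_{1\le r\le d}\big(n^{-1}(2C\lambda)^{D'}C_{1/2}\,d\big)^r=\sum_{1\le r\le d}\big(n^{-\epsilon/3+o(1)}\big)^r=o(1).
\]
Here we used $d=n^{o(1)}$. Thus $\Var_\PP w=o(1)$.

Next, we compute the weighted moments. By \eqref{eq:psi}, the mean of $\bar A_S\bar B_{S'}\prod_{e\in H}\psi_e$ given $\pi$ is $\rho^{e(S)}$ if $S'=\pi(S)$ and $H\subseteq S$, and is zero otherwise. For $e(S)\le d$, equation \eqref{eq:mob} then gives
\[
\E_\PP[w\bar A_S\bar B_{S'}]=\rho^{e(S)}\,\mathbf 1(S\text{ is admissible})\,P(\pi(S)=S').
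\]
If $S$ has $N$ copies in $K_n$, the last probability is $1/N$ for each copy $S'$. Expand $f-\E_\QQ f$ in the orthonormal basis and apply the Cauchy-Schwarz inequality to get
\begin{equation}\label{eq:adv}
\big|\E_\PP[w(f-\E_\QQ f)]\big|^2\le\Gamma\,\Var_\QQ f,\qquad \Gamma=\sum_H\rho^{2e(H)},
\end{equation}
where $H$ runs over unlabeled admissible graphs with at most $d$ edges.

It remains to bound $\Gamma$. Decomposing into components gives $\Gamma\le\exp(\Gamma_c/(1-\rho^2))$, where $\Gamma_c$ is the same sum over nonempty connected graphs. Trees contribute at most $\theta/\rho^2$ to $\Gamma_c$. Every other connected graph is a core with a rooted tree attached at each vertex. The graphs with a given core $H$ contribute at most
\[
\rho^{2e(H)}(\theta/\rho^2)^{v(H)}\le\theta^{e(H)},
\]
since $v(H)\le e(H)$ and $\theta\ge\rho^2$. The cores of excess zero are cycles, and they contribute at most $1/(1-\theta)$. An admissible core of excess $r\ge1$ has $e(H)\ge D'r$. So $\theta^{e(H)}\le\theta^{(1-2\epsilon/3)Dr}z^{e(H)}$ with $z=\theta^{\epsilon/3}$. By Lemma \ref{lem:core}, these cores contribute at most
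\[
\sum_{1\le r\le d}\big(C_z\,d\,\theta^{(1-2\epsilon/3)D}\big)^r\le\sum_{r\ge1}\big(C_z\theta^{\epsilon D/3}\big)^r=o(1).
\]
Hence $\Gamma\le C$. The theorem follows from \eqref{eq:adv} and the identity
\[
\E_\PP f-\E_\QQ f=\E_\PP[w(f-\E_\QQ f)]-\mathrm{Cov}_\PP(w,f).\qedhere
\]
\end{proof}

\section{Seeded Graph Matching}
In this section, we describe and analyze the matching algorithm. It operates in three steps. First, the agent compares signatures to obtain a sparse set of candidate pairs. Second, it matches two vertices if their neighbors form many candidate pairs. Third, it uses the matched vertices as new seeds to match the rest.

Formally, fix $\epsilon\in(0,1)$ and let $\eta=\epsilon/6$. Surplus seeds are discarded, so that $\Lambda=\lceil(\log n)^2\theta^{-(1+\epsilon)D}\rceil$. Let $\mathcal F$ be the set of unlabeled rooted trees with at most $R$ vertices, and let $T_R(x)=\sum_{t\in\mathcal F}x^{|t|}$. Since $T_R\to T$ uniformly on compact subsets of $[0,\alpha)$, we can choose constant integers $R$ and $m\ge20$ such that
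\begin{equation}\label{eq:R}
T_R\big((1-5/m)\rho^2\big)\ge\theta^{1+\eta}.
\end{equation}
Set
\[
\ell=\lceil(1+\eta)D\rceil,\qquad \mu=\Lambda\theta^{(1+\eta)\ell},\qquad\delta=\frac{\theta^{\eta D}}{(\log n)^2}.
\]
Then $\mu\ge1$, while $\Lambda$, $C^\ell$ and $1/\delta$ are $n^{o(1)}$.

For $\bt=(t_1,\dots,t_{\ell-1})\in\mathcal F^{\ell-1}$, the \emph{decorated path} $H_\bt$ consists of a path $z_0z_1\cdots z_\ell$, called the spine, with a copy of $t_i$ rooted at $z_i$ for $1\le i<\ell$. Put $|\bt|=\sum_i|t_i|$. Then $H_\bt$ has $|\bt|+2$ vertices and $|\bt|+1$ edges. It has $a(\bt)=\prod_i\aut(t_i)$ automorphisms which fix $z_0$ and $z_\ell$.

The agent splits the unseeded vertices of each graph, in order of their indices, into $m$ parts whose sizes differ by at most one. A \emph{deletion} $\kappa$ is a choice of two parts in each graph, so the number of deletions is constant. Let $U_1,U_2$ be the sets of unseeded vertices of $g^1,g^2$ outside the chosen parts.

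\emph{Step 1.} For each deletion, the signature of $x\in U_1$ is the vector with entries
\[
F^1_{\bt,s}(x)=\frac{1}{\sqrt{a(\bt)n^{|\bt|}}}\sum_{\phi}\bar A_{\phi(H_\bt)},\qquad \bt\in\mathcal F^{\ell-1},\ s\in\mathcal S .
\]
The sum is over injective maps $\phi$ with $\phi(z_0)=x$, $\phi(z_\ell)=s$, and all other values in $U_1$. The signature $F^2_{\bt,s}(y)$ of $y\in U_2$ is defined in the same way from $\bar B$, $\pi(s)$ and $U_2$. The score of $(x,y)$ is
\[
\Phi(x,y)=\sum_{s\in\mathcal S}\sum_{\bt}\rho^{|\bt|-1}F^1_{\bt,s}(x)F^2_{\bt,s}(y).
\]
The agent computes an approximation $\hat\Phi$, described in Lemma \ref{lem:cand}, and marks the pairs with $\hat\Phi(x,y)\ge\mu/2$. The candidate set $W_\kappa$ consists of the marked pairs whose row and column each contain at most $\delta n$ marked pairs.

\emph{Step 2.} The agent matches unseeded vertices $u$ of $g^1$ and $v$ of $g^2$ if
\[
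Z_\kappa(u,v)=\sum_{(x,y)\in W_\kappa}(A_{ux}-p_1)(B_{vy}-p_2)\ge\frac\lambda2
\]
for every deletion $\kappa$ which removes $u$ from $g^1$ and $v$ from $g^2$.

\emph{Step 3.} A \emph{witness} for $(u,v)$ is a matched or seeded pair $(x,y)$ with $A_{ux}=B_{vy}=1$. While some pair of unmatched vertices has three witnesses, the agent matches it. It then matches, simultaneously, all remaining pairs of unmatched vertices which have a witness.

The algorithm fails if these rules do not produce a permutation. We call it the Decorated Path Strategy (DPS).

\begin{Theorem}\label{th:seed}
For every sub-Otter family and every fixed $\epsilon\in(0,1)$, the DPS is successful whenever
\[
\Lambda\ge(\log n)^2\,T(\rho^2)^{-(1+\epsilon)\log n/\log\lambda}.
\]
It can be implemented with complexity $n^{2+o(1)}$.
\end{Theorem}

The proof needs four lemmas. We condition on $\pi$ and rename the vertices of $g^2$ so that $\pi$ is the identity. For a given deletion, let $n_0=|U_1\cap U_2|$ and $\tau=T_R(\rho^2n_0/n)$. Then $n_0\ge(1-5/m)n$, and \eqref{eq:R} gives $\theta^{1+\eta}\le\tau\le\theta$.

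\begin{Lemma}\label{lem:mom}
Uniformly over $x\in U_1\cap U_2$,
\[
\E\Phi(x,x)=(1+o(1))\Lambda\tau^{\ell-1},\qquad \Var\,\Phi(x,x)\le C\Lambda^2\tau^{2\ell}/\lambda+C\Lambda\theta^\ell .
\]
For $x\in U_1$ and $y\in U_2$ with $x\ne y$, we have $\E\Phi(x,y)^2\le C\Lambda\theta^\ell$.
\end{Lemma}
\begin{proof}
Only pairs of embeddings with the same edge set contribute to $\E\Phi(x,x)$. For given $s$ and $\bt$, there are $a(\bt)(n_0-1)\cdots(n_0-|\bt|)$ such pairs, and each has mean $\rho^{|\bt|+1}$. Since $|\bt|\le R\ell=o(\log n)$, the first claim follows. Note that all terms of this mean are nonnegative.

Now expand $\E\Phi(x,y)^2$, allowing $x=y$. A term is indexed by seeds $s,s'$, sequences $\bt,\bt'$, and four embedded copies. Copies 1 and 2 embed $H_\bt$ in $g^1$ and $g^2$ and end at $s$. Copies 3 and 4 embed $H_{\bt'}$ in $g^1$ and $g^2$ and end at $s'$. Fix $s,s'$, and let $k\in\{2,3,4\}$ be the number of distinct vertices among $x,y,s,s'$. The union $G$ of the four copies is connected. It has at most $C\ell$ vertices and maximum degree at most $4(R+1)$. Let $\beta=e(G)-v(G)+1$ be its number of independent cycles. The \emph{pattern} of a term consists of $\bt$, $\bt'$, and the record of which vertices of the four copies have the same image.

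\emph{i) The contribution of one pattern.} Suppose the edge $e$ lies in $\nu_e$ copies. Let $M_e$ be $n^{1-\nu_e/2}$ times the mean of the corresponding product of $\nu_e$ factors $\bar A_e$ or $\bar B_e$. If $\nu_e=1$, then $M_e=0$. So we only consider patterns with all $\nu_e\ge2$. If $\nu_e=2$, then $M_e=1$ when the two copies are in the same graph, and $M_e=\rho$ otherwise. If $\nu_e\ge3$, H\"older's inequality gives $|M_e|\le C\lambda^{1-\nu_e/2}\le1$.

We have $\sum_e\nu_e=2|\bt|+2|\bt'|+4$, and a pattern has at most $n^{v(G)-k}$ realizations. So its total contribution is, in absolute value, at most
\begin{equation}\label{eq:pat}
n^{3-k-\beta}\ \frac{\rho^{|\bt|+|\bt'|-2}}{a(\bt)a(\bt')}\prod_{e\in G}|M_e| .
\end{equation}
A vertex used in both graphs, other than $x,y,s,s'$, must lie in $U_1\cap U_2$. Each such vertex improves \eqref{eq:pat} by a factor $n_0/n$.

\emph{ii) Negligible patterns.} There are at most $C^\ell(C\ell)^{2\beta}$ patterns with a given $\beta$. To see this, choose $\bt,\bt'$, a spanning tree of $G$, and the $\beta$ other edges. Then embed each copy in $G$ starting from $z_0$. Every later vertex has at most $4(R+1)$ possible images once its parent is placed.

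Consequently, the patterns with $k+\beta\ge4$ contribute at most $n^{-1+o(1)}$. Among the others, those in which at least $\ell-C$ edges lie in all four copies contribute at most $n^{1+o(1)}\lambda^{-\ell+C}\le n^{-\eta+o(1)}$. These bounds remain $o(\Lambda\theta^\ell)$ after summing over $s,s'$, so we discard both classes.

\emph{iii) The remaining patterns.} There are three cases.
\begin{itemize}
\item If $x\ne y$, then $s=s'$ and $G$ is a tree. Copies 1 and 3 have the same spine, and so do copies 2 and 4. The two spines merge and then continue together to $s$.
\item If $s\ne s'$, then $x=y$ and $G$ is a tree. Copies 1 and 2 have the same spine, and so do copies 3 and 4. The two spines start together and then split.
\item If $x=y$ and $s=s'$, then $G$ has at most one cycle, so it has at most two paths from $x$ to $s$. The case of four equal spines has been discarded. Hence there are two distinct spines, which follow the two arcs of the cycle and agree elsewhere.
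\end{itemize}
In each case there are two spines $\gamma,\gamma'$, and $G$ consists of $\gamma\cup\gamma'$ with pendant trees. Both spines have length $\ell$. So there is an interval $\mathcal J\subseteq\{0,\dots,\ell\}$ such that $\gamma_i=\gamma'_i$ for $i\notin\mathcal J$, and the spines have no other common vertices. If they share $j$ edges, then $|\mathcal J|\ge\ell-j-1$, and there are at most $j+1$ choices of $\mathcal J$.

Call an index $i$ \emph{free} if $[i-R,i+R]\subseteq\mathcal J$. At most $j+C$ indices are not free. By part ii), we may assume that a free index exists.

Let $i$ be free. Then $\gamma_i$ is at distance more than $R$ from $\gamma'$ in $G$. So a copy with spine $\gamma'$ avoids $\gamma_i$ and the pendant tree at $\gamma_i$. By injectivity, a copy with spine $\gamma$ meets this pendant tree exactly in its $i$th decoration. The same holds with $\gamma$ and $\gamma'$ exchanged. Every edge lies in at least two copies. Therefore each of $\gamma,\gamma'$ is the spine of exactly two copies, and the $i$th decorations of these two copies are identified by a rooted isomorphism.

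\emph{iv) Summation.} Fix $\mathcal J$ and the assignment of copies to spines. A pattern is determined by its data at the free indices and its data at the other indices. For the latter there are at most $C^{j+1}$ choices. Indeed, the decorations and the pendant trees at these indices have at most $C(j+1)$ vertices in total, and each non-root vertex of a decoration has at most $4(R+1)$ possible images once its parent is placed. The $j$ shared edges give a factor at most $(C/\lambda)^j$ in \eqref{eq:pat}.

At a free index $i$, the data are $t_i$, $t'_i$ and two isomorphisms. Suppose that copy 1 shares its spine with copy 3 or copy 4. Then $t_i=t_i'=t$, and there are $\aut(t)^2$ choices of the isomorphisms. The factors of \eqref{eq:pat} belonging to $i$ sum to at most
\[
\sum_{t\in\mathcal F}\aut(t)^2\,\frac{\rho^{2|t|}}{\aut(t)^2}\le\theta .
\]
Suppose instead that copy 1 shares its spine with copy 2. Then the $|t_i|-1$ edges of the decoration and the edge $\gamma_i\gamma_{i+1}$ each give a factor $\rho$, and the $|t_i|$ vertices each give a factor $n_0/n$. The same holds for $t'_i$. The sum is
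\[
\Big(\sum_{t\in\mathcal F}\aut(t)\,\frac{\rho^{|t|}}{\aut(t)}\,\rho^{|t|}\Big(\frac{n_0}{n}\Big)^{|t|}\Big)^2=\tau^2\le\theta .
\]
Let $\omega$ be $\theta$ in the first situation and $\tau^2$ in the second. Since $\omega$ is bounded away from zero, the patterns with a given assignment and a given $j$ contribute at most
\begin{equation}\label{eq:j}
(j+1)\,C^{j+1}\lambda^{-j}\omega^\ell .
\end{equation}

Summing \eqref{eq:j} over $j\geq0$ shows that the terms with $s=s'$ total at most $C\Lambda\theta^\ell$. This proves the claim for $x\ne y$. For $x=y$ and $s\neq s'$, we have $\omega=\tau^2$, and the terms with $j\ge1$ total at most $C\Lambda^2\tau^{2\ell}/\lambda$. Finally, let $x=y$, $s\ne s'$ and $j=0$. Since $z_0$ is a leaf, copies 1 and 2 lie in one branch of the tree $G$ at $x$, and copies 3 and 4 lie in another. The term is then a product of two terms of $\E\Phi(x,x)$. By nonnegativity, these products total at most $(\E\Phi(x,x))^2$. This proves the variance bound.
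\end{proof}

\begin{Lemma}\label{lem:cand}
The approximation $\hat\Phi$ can be chosen so that $W_\kappa$ is computed with $n^{2+o(1)}$ operations from $g^1[U_1\cup\mathcal S]$, $g^2[U_2\cup\mathcal S]$ and independent randomness, and so that $P((x,x)\in W_\kappa)\to1$ uniformly over $x\in U_1\cap U_2$.
\end{Lemma}
\begin{proof}
Consider one signature entry $F$, and let $h=|\bt|+2$. Orthogonality gives $\E F^2\le1$. Color the vertices independently and uniformly with $h$ colors. Keep only the maps $\phi$ whose $h$ values receive distinct colors, and multiply their sum by $h^h/h!\le e^h$. Given the graph, the result is an unbiased estimate of $F$. By orthogonality, its second moment is at most $e^h$. It is computed for all starting vertices with $C^hn^2$ operations, by the usual dynamic program over subtrees and color sets \cite{AYZ}.

Let $\hat F$ be the average of $N$ independent estimates, and let $\hat\Phi$ be the score formed from these averages. Then $\E(\hat F-F)^2\le\zeta^2$, where $\zeta^2=e^{R\ell+2}/N$. For a suitable $N=n^{o(1)}$, the Cauchy-Schwarz inequality gives
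\[
\E|\hat\Phi(x,y)-\Phi(x,y)|\le\Lambda|\mathcal F|^\ell(2\zeta+\zeta^2)\le\delta^2 .
\]
So $P(|\hat\Phi-\Phi|>\mu/4)\le4\delta^2$, and the total cost is $n^{2+o(1)}$.

Since $(1+2\eta)(1+\eta)\le1+4\eta$, we have
\[
\frac{\Lambda\theta^\ell}{\mu^2}=\frac{\theta^{-(1+2\eta)\ell}}{\Lambda}\le\frac{C\theta^{2\eta D}}{(\log n)^2}=o(\delta).
\]
Also $\E\Phi(x,x)\ge(1-o(1))\mu$. By Lemma \ref{lem:mom} and Chebyshev's inequality, a pair with $x\ne y$ is marked with probability $o(\delta)$, and $(x,x)$ is marked with probability $1-o(1)$. The expected number of marks in any row or column is thus $o(\delta n)$. Markov's inequality completes the proof.
\end{proof}

\begin{Lemma}\label{lem:amp}
With probability $1-o(1)$, Step 2 matches no false pair and leaves $o(n)$ vertices unmatched.
\end{Lemma}
\begin{proof}
First, consider a true pair $(u,u)$ and a deletion which removes $u$ from both graphs. Then $W_\kappa$ is independent of the edges at $u$. By Lemma \ref{lem:cand}, with probability $1-o(1)$ it contains at least $(3/4-o(1))n$ diagonal pairs. Given such a set, the mean of $Z_\kappa(u,u)$ is at least
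\[
(3/4-o(1))\,n\,(p_{11}-p_1p_2)=(3/4-o(1))\lambda .
\]
The summand indexed by $(x,y)$ is uncorrelated with every other summand, except the one indexed by $(y,x)$. So the variance is at most $C\lambda+2p_1p_2|W_\kappa|\le C\lambda+C\delta\lambda^2=o(\lambda^2)$. The number of deletions is constant. Hence $(u,u)$ is matched with probability $1-o(1)$, and Markov's inequality shows that only $o(n)$ true pairs are missed.

Next, let $u\ne v$. Some deletion $\kappa$ removes both $u$ and $v$ from both graphs. For this deletion, $W_\kappa$, $(A_{ux})_{x\in U_1}$ and $(B_{vy})_{y\in U_2}$ are independent. Condition on $W_\kappa$, which has at most $\delta n$ pairs in each row and column. By the union bound, it suffices to show that $Z_\kappa(u,v)<\lambda/2$ with probability $1-O(n^{-3})$.

Suppose that $\lambda\ge(\log n)^4$. Let $\xi_x=\sum_{y:(x,y)\in W_\kappa}(B_{vy}-p_2)$, which has variance at most $C\delta\lambda$. By Bernstein's inequality, with probability $1-O(n^{-3})$,
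\[
\max_x|\xi_x|\le C\big(\sqrt{\delta\lambda\log n}+\log n\big).
\]
Condition on $\xi$ and apply Bernstein's inequality to $Z_\kappa(u,v)=\sum_x(A_{ux}-p_1)\xi_x$. With probability $1-O(n^{-3})$,
\[
|Z_\kappa(u,v)|\le C\sqrt{\lambda\log n}\,\max_x|\xi_x|\le C\lambda\sqrt\delta\log n+C\sqrt\lambda(\log n)^{3/2}=o(\lambda).
\]

Suppose that $\lambda<(\log n)^4$. Then $D\ge\log n/(4\log\log n)$, so $C\lambda^2\delta\le\theta^{\eta D/2}$. A binomial variable with mean at most $\theta^{\eta D/2}$ is at least $b$ with probability at most $\theta^{\eta Db/2}$. This is at most $n^{-4}$ for some integer $b=O(\log\lambda)$. Hence the following hold with probability $1-O(n^{-3})$. The vertex $v$ has at most $C\lambda$ neighbors in $g^2$, by the Chernoff bound. Every $x$ forms a candidate pair with at most $b$ of these neighbors. At most $C\lambda\delta n$ vertices $x$ form such a pair at all, and $u$ is adjacent in $g^1$ to at most $b$ of them. On this event,
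\[
Z_\kappa(u,v)\le\sum_{(x,y)\in W_\kappa}A_{ux}B_{vy}+p_1p_2|W_\kappa|\le b^2+o(1)=o(\lambda).\qedhere
\]
\end{proof}

Let $g^\cap$ and $g^\cup$ be the intersection and the union of the two graphs. They are Erd\H{o}s-R\'enyi graphs with densities $\lambda/n$ and $O(\lambda/n)$. Call a vertex \emph{low} if its degree in $g^\cap$ is at most six.

\begin{Lemma}\label{lem:graph}
With probability $1-o(1)$, the following hold:
\begin{enumerate}
\item[(a)] No two vertices have three common neighbors in $g^\cup$.
\item[(b)] The graph $g^\cap$ has no isolated vertex.
\item[(c)] No two low vertices are within distance two in $g^\cup$.
\item[(d)] No set of $k$ vertices, $1\le k\le\sqrt n$, spans $2k$ edges of $g^\cap$.
\item[(e)] Every set of $k$ vertices, $\sqrt n\le k\le n/4$, contains a vertex with three $g^\cap$-neighbors outside the set.
\end{enumerate}
\end{Lemma}
\begin{proof}
We use first moment bounds, together with $e^{-\lambda}=o(1/n)$ and $\lambda=n^{o(1)}$. The failure probability is at most $n^5(C\lambda/n)^6$ for (a), and at most $Cne^{-\lambda}$ for (b). For (c), the expected number of paths of length one or two in $g^\cup$ is at most $Cn\lambda^2$. The edges from the two ends to vertices outside the path are independent of the path and of each other. This gives the bound $Cn\lambda^2(C\lambda^6e^{-\lambda})^2$. For (d) and (e), the bounds are
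\[
\sum_{k\le\sqrt n}\binom nk\binom{\binom k2}{2k}\Big(\frac\lambda n\Big)^{2k}\le\sum_{k\le\sqrt n}\Big(\frac{Ck\lambda^2}{n}\Big)^k
\quad\text{and}\quad
\sum_{k\ge\sqrt n}\big(e\sqrt n\cdot C\lambda^2e^{-3\lambda/4}\big)^k .
\]
All five bounds tend to zero.
\end{proof}

We can now prove Theorem \ref{th:seed}.
\begin{proof}
Assume the events of Lemmas \ref{lem:amp} and \ref{lem:graph}. By (a) and induction, the three-witness rule never matches a false pair. Let $\mathcal L$ be the set of unmatched vertices when this rule stops. Then $|\mathcal L|=o(n)$, and each vertex of $\mathcal L$ has at most two $g^\cap$-neighbors outside $\mathcal L$. By (e), $|\mathcal L|<\sqrt n$.

A vertex of $\mathcal L$ which is not low has at least five $g^\cap$-neighbors in $\mathcal L$. By (c), at most one of these is low. So the vertices of $\mathcal L$ which are not low induce a graph of minimum degree at least four. By (d), there are no such vertices. Thus every vertex of $\mathcal L$ is low. By (b) and (c), every true pair in $\mathcal L$ has a witness and no false pair in $\mathcal L$ has one. Hence $\hat\pi=\pi$.

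For the complexity, the algorithm may stop if some degree exceeds $C\lambda$, which happens with probability $o(1)$. Step 1 costs $n^{2+o(1)}$ by Lemma \ref{lem:cand}. Step 2 multiplies an $n\times n$ matrix on both sides by matrices which are sparse up to a rank one term, and costs $O(n^2\lambda)$. In Step 3, each matched pair updates $O(\lambda^2)$ witness counts.
\end{proof}

We close this section by comparing the two theorems. The low-degree heuristic \cite{Hop,KWB} treats polynomials of degree $d$ as a proxy for algorithms with running time $\exp(d/\mathrm{polylog}\,n)$. It is unproved, and some general formulations of it are false \cite{BHJK}. We use only the following instance, and only in Corollary \ref{cor}.

\begin{Hypothesis}\label{hyp}
Consider a family as in Theorem \ref{th:det}. Suppose that $\log d/\log\log n\to\infty$ and that no polynomials of degree at most $d$ strongly separate $\PP$ and $\QQ$. Then, for every fixed $c>0$, no test with running time $\exp(d^{1-c})$ distinguishes $\PP$ from $\QQ$ with vanishing error probability.
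\end{Hypothesis}

\begin{Corollary}\label{cor}
Assume Hypothesis \ref{hyp}, and consider a family as in Theorem \ref{th:det} with $\lambda=n^{o(1/\log\log n)}$. Fix $\epsilon,q\in(0,1)$. If $\Lambda\le\theta^{-(1-\epsilon)D}$, then no polynomial-time seeded matching algorithm labels $qn$ vertices correctly with probability $1-o(1)$. Consequently, the threshold $\Lambda^*$ for successful polynomial-time matching satisfies
\[
\log\Lambda^*=(1+o(1))\,\log\frac1{T(\rho^2)}\cdot\frac{\log n}{\log\lambda}.
\]
\end{Corollary}
\begin{proof}
Suppose that such an algorithm exists, with a permutation as its output. As in \cite{MX}, run it on each of the at most $n^\Lambda$ possible labelings of the seed set, stopping each run at the time bound. Declare the graphs correlated if some output aligns at least $2n$ edges.

Under $\PP$, a fixed set of $\lceil qn\rceil$ vertices spans fewer than $2n$ edges of $g^\cap$ with probability $e^{-\Omega(\lambda n)}$. There are at most $2^n$ such sets, so the run with the true seeds is accepted with probability $1-o(1)$. Under $\QQ$, a fixed permutation aligns a binomial number of edges with mean $O(\lambda^2)$. The test therefore accepts with probability at most $n!\,(C\lambda^2/n)^{2n}=o(1)$.

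Let $d=\lfloor\theta^{-(1-\epsilon/2)D}\rfloor$. The assumption on $\lambda$ means that $\log\log n=o(D)$. So the running time $n^{\Lambda+O(1)}$ is at most $\exp(d^{1-c})$ for some $c>0$. This contradicts Theorem \ref{th:det} and Hypothesis \ref{hyp}. The matching upper bound is Theorem \ref{th:seed}, since $(\log n)^2=e^{o(D)}$.
\end{proof}

\section{Conclusion}
We have studied seeded matching of Erd\H{o}s-R\'enyi graphs with average degree $n^{o(1)}$ and constant correlation below Otter's threshold. For $\lambda-\log n\to\infty$, we have given an algorithm of nearly quadratic complexity which recovers every label from $(\log n)^2T(\rho^2)^{-(1+\epsilon)\log n/\log\lambda}$ seeds. When $\min(p_{10},p_{01})=\Omega(p_{11})$, we have proved a low-degree lower bound for detection with the same exponent. Under Hypothesis \ref{hyp} and for $\lambda=n^{o(1/\log\log n)}$, the two results determine the logarithm of the seed threshold to first order. A sharp low-degree lower bound stated directly for the seeded estimation problem in this regime is left open.

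\end{document}
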